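# Learning from Observations under Unknown Bounded Noise: A Slope Threshold and a 1/log log n Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a teacher's inputs can be recovered from output-only demonstrations. We use the basic model of Curi, Levy and Krause: a known linear system $(A,I,I)$, a Lipschitz output-feedback teacher, and i.i.d. zero-mean bounded noise of unknown law. We take $A$ invertible and non-diagonal, the teacher time-invariant, the state bounded, and the noise independent across sensors. Suppose the teacher's normalized response to each sensor has slopes in a known interval of length $\ell$ that contains the slope of the deadbeat controller. For $0<\ell<1$, the minimax root-mean-square error from $n$ transitions is of exact order $1/\log\log n$, for every length of the demonstrations. For linear teachers it is of exact order $1/\sqrt{\log n}$. For $\ell\ge1$ and a large enough Lipschitz bound, it does not tend to zero. The doubly logarithmic lower bound uses a known independence-preserving map of the discrete KdV equation. The matching upper bound rests on a rigidity theorem for bounded random variables.

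## 1 Introduction

In learning from observations, a learner watches the outputs of a controlled system and tries to recover the controller. Curi et al. [2018] proposed to do this with a model of the system, by estimating the inputs and then fitting a policy to the estimates. Their input estimator, AdaL-IE, needs no model of the noise. It only requires the noise to be i.i.d., centered and bounded.

AdaL-IE processes each demonstration separately, so its error bound does not improve as demonstrations accumulate. Since the same teacher acts in all of them, one might expect a method that pools the data to converge at a polynomial rate. We show that it cannot. The one-step inversion $\hat u_t=y_{t+1}-Ay_t$ has bounded error, and for invertible non-diagonal $A$, no method improves on its worst case by more than a factor $O(\log\log n)$. Under an explicit slope condition, this factor is attained.

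The obstacle is that a fluctuation of the output has two explanations. It may be a sensor error that the teacher ignored, or a real disturbance that the teacher corrected. Below a threshold on the teacher's slopes, boundedness of the noise separates the two, but in the worst case only through extremely rare events.

### Related Work

**Input Estimation:** Gillijns and De Moor [2007] and Yong et al. [2013] construct filters that are optimal among unbiased linear estimators when the noise covariances are known. Curi et al. [2018] drop unbiasedness and give an upper bound on the error, but no lower bound. We are not aware of an earlier minimax rate for their model.

**Imitation Learning:** Sun et al. [2019] give polynomial guarantees for imitation from observations when the learner can interact with the system. Known lower bounds in imitation and control come from unknown dynamics [Kidambi et al., 2021, Lee et al., 2026], an unknown nonlinear observation map [Mhammedi et al., 2020], or compounding errors [Simchowitz et al., 2025]. None of these effects is present here. Swamy et al. [2022] treat confounding by temporally correlated noise when actions are recorded. Loss of identifiability under feedback is classical [Gustavsson et al., 1977], and our example for $\ell\ge1$ is in that spirit.

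**Deconvolution with Unknown Noise:** The closest statistical problem is the repeated-measurements model of Kotlarski [1967], where one observes $(X+V,\,V+\zeta)$ with independent $X,V,\zeta$. Gassiat et al. [2022] prove identifiability when the common term has tails of order lighter than Gaussian. They and Capitao-Miniconi et al. [2024] obtain density estimation rates that are powers of $\log\log n/\log n$. Feedback adds an unknown function of the first measurement to the second, and those results no longer apply. From this literature we borrow the idea of continuing a transform analytically from a neighborhood of the origin [Meister, 2007, Gassiat et al., 2022].

**Independence-Preserving Maps:** Croydon and Sasada [2020] found that the discrete KdV map preserves independence of generalized inverse Gaussian variables; see also Letac and Wesołowski [2022] and Sasada and Uozumi [2022]. Lemma 4 below is their identity in logarithmic coordinates. Our argument for linear teachers follows the cumulant approach to the Darmois–Skitovich theorem. Its rate parallels Sapogov's stability bound for Cramér's theorem [see Bobkov et al., 2015].

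**Our Contribution:** Under the assumptions of Section 2, we locate the slope threshold for consistent input estimation and find the exact rate below it, for Lipschitz and for linear teachers (Theorems 1 and 2). The lower bounds need a non-diagonal $A$ and a slope interval that contains the deadbeat slope. The main tool is a sharp stability theorem for Kotlarski's model with an unknown contractive feedback term (Proposition 6).

## 2 Background, Assumptions, and Problem Statement

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $e_1,\dots,e_d$ for the standard basis. A subscript $t$ is a time and a subscript $i$ is a coordinate. The 1-Wasserstein distance between two laws is $\mathsf W$. Primes mark a second model and never denote derivatives.

**Linear Dynamical Systems.** Let $A\in\mathbb R^{d\times d}$ be known and invertible. A demonstration is generated by

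$$x_1=\epsilon_0,\qquad x_{t+1}=Ax_t+u_t+\epsilon_t,\qquad y_t=x_t+\nu_t,\qquad u_t=f(y_t).\tag{1}$$

Every policy can be written uniquely as $f(y)=-A(y-g(y))$. Here $g(y)$ is the part of the output that the teacher treats as sensor noise, and $g=0$ is the deadbeat controller. Equation (1) gives

$$x_{t+1}=A\big(g(y_t)-\nu_t\big)+\epsilon_t.\tag{2}$$

### Assumptions

The learner knows numbers $b,L>0$ and a closed interval $J$ of length $\ell>0$.

**Assumption 1.** The sequences $(\epsilon_t)$ and $(\nu_t)$ are each i.i.d., independent of each other, centered, and bounded in norm by $b$. The coordinates of $\nu_t$ are independent. Both noise laws are unknown.

**Assumption 2.** The function $g$ is $L$-Lipschitz, and $\big(g_i(y+se_i)-g_i(y)\big)/s\in J$ for all $i$, $y$ and $s\neq0$.

**Assumption 3.** Almost surely, $\|x_t\|\le b$ throughout the demonstration.

**Remark 1.** Every such instance satisfies Assumptions 1–4 of Curi et al. [2018], and their Assumption 5 concerns only $A$. Our lower bounds therefore apply to their model. A teacher with slope $0$ trusts a sensor completely, and one with slope $1$ discards its reading. The interval $J=[0,\ell]$ with $\ell<1$ excludes teachers close to the second extreme.

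**Problem Statement:** The learner sees $y_{1:T+1}$ in each of $N$ independent demonstrations, so there are $n=NT$ transitions. The minimax error $\mathcal R(N,T)$ is defined by

$$\mathcal R(N,T)^2=\inf_{\hat u}\ \sup\ \mathbb E\Big[\frac1n\sum\|\hat u_t-u_t\|^2\Big].$$

The sum runs over all demonstrations and all $t\le T$. The supremum is over teachers and noise laws satisfying Assumptions 1–3. The estimator may be randomized and may use all the data. We write $\mathcal R_{\rm lin}$ when $g$ is also required to be linear. Unless stated otherwise, the positive constants $c,C,n_0$ depend only on $(A,b,L,J)$ and may change between lines.

## 3 Minimax Rates and a Learning Algorithm

If $A$ is not diagonal, some $Ae_i$ is not a multiple of $e_i$. Fix such an $i$ and a vector $a$ with

$$a^\top e_i=1,\qquad a^\top Ae_i=0.\tag{3}$$

For the double integrator $A=\begin{pmatrix}1&1\\0&1\end{pmatrix}$, one can take $i=2$ and $a=(-1,1)^\top$.

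**Theorem 1.** *The following hold for all $N,T\geq1$ with $n=NT\ge n_0$.*

*(a) If $\ell<1$, then $\mathcal R(N,T)\le C/\log\log n$. The bound is attained by $\hat u_t=\Pi(y_t)$, where $\Pi$ is the policy returned by Algorithm 1.*

*(b) If $A$ is not diagonal and $0\in J$, then $\mathcal R(N,T)\ge c/\log\log n$.*

*(c) If $A$ is not diagonal, $0\in J$, $\ell\ge1$ and $L\ge\|a\|$, then $\mathcal R(N,T)\ge c$.*

**Theorem 2.** *The same three statements hold for $\mathcal R_{\rm lin}$, with $\sqrt{\log n}$ in place of $\log\log n$ and with Algorithm 1 restricted to linear $g$.*

When both (a) and (b) apply, error $\varepsilon$ takes $\exp\exp(\Theta(1/\varepsilon))$ transitions for Lipschitz teachers and $\exp(\Theta(1/\varepsilon^2))$ for linear ones. Part (c) is also tight, because

$$\|y_{t+1}-Ay_t-u_t\|=\|\epsilon_t+\nu_{t+1}-A\nu_t\|\le(2+\|A\|)b.$$

The algorithm fits the policy and the noise together. Put $z_t=-A^{-1}y_{t+1}$ and $\zeta_t=-A^{-1}(\epsilon_t+\nu_{t+1})$. By Equation (2),

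$$(y_t,z_t)=\big(x_t+\nu_t,\ \nu_t-g(y_t)+\zeta_t\big),\tag{4}$$

and $x_t,\nu_t,\zeta_t$ are independent. Let $B=b(1+2\|A^{-1}\|+2L)$. Equation (2) and Assumption 3 imply $\|g(0)\|\le B$.

A *transition model* $\theta$ consists of:

- laws of independent vectors $X,V,\zeta\in\mathbb R^d$ of norm at most $B$, where $V$ and $\zeta$ are centered and $V$ has independent coordinates;
- a function $g$ satisfying Assumption 2 and $\|g(0)\|\le B$.

Its *transition law* $Q_\theta$ is the law of $(Y,\ V-g(Y)+\zeta)$, where $Y=X+V$.

**Algorithm 1: Minimum-Distance Imitation**

1. Form the empirical law $\hat Q$ of the $n$ pairs $(y_t,z_t)$.
2. Choose a transition model $\hat\theta$ with $\mathsf W(Q_{\hat\theta},\hat Q)\le\inf_\theta\mathsf W(Q_\theta,\hat Q)+1/n$.
3. Return $\Pi(y)=-A(y-\hat g(y))$, where $\hat g$ is the function in $\hat\theta$.

To make Step 2 measurable, take the first suitable model in a fixed sequence whose laws are dense among the transition laws. We make no claim of computational efficiency.

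## 4 Indistinguishable Teachers

This section proves parts (b) and (c) of both theorems. Throughout, $0\in J$ and $i,a$ are as in Equation (3).

### 4.1 Exchanging noise for feedback

**Lemma 3.** *Let real random variables $X^0,V^0,X^1,V^1$ and functions $\gamma_0,\gamma_1$ satisfy*

$$X^0+V^0=X^1+V^1=:\Sigma,\qquad \gamma_0(\Sigma)-V^0=\gamma_1(\Sigma)-V^1.$$

*Take independent copies of the quadruple for $t=1,\dots,T+1$. For $h>0$ and $j\in\{0,1\}$, define instance $j$ by*

$$\epsilon_{t-1}=hX^j_te_i,\qquad \nu_t=hV^j_te_i,\qquad g(y)=h\,\gamma_j(a^\top y/h)\,e_i.$$

*Then the two instances have identical outputs, and their inputs at time $t$ differ by $h(\gamma_1-\gamma_0)(\Sigma_t)Ae_i$.*

**Proof.** We have $y_1=h\Sigma_1e_i$. If $a^\top y_t=h\Sigma_t$, then Equation (2) gives

$$y_{t+1}=h\big(\gamma_j(\Sigma_t)-V^j_t\big)Ae_i+h\Sigma_{t+1}e_i.$$

This does not depend on $j$, and Equation (3) gives $a^\top y_{t+1}=h\Sigma_{t+1}$. Both claims follow by induction. $\square$

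We also need the instances to be admissible. Suppose that $X^j,V^j$ are independent, centered and bounded by $M$. Suppose also that $\gamma_j(0)=0$, and that the slopes of $\gamma_j$ lie in $J$ and are at most $\min(1,L/\|a\|)$ in absolute value. The same induction gives $\|x_t\|\le hM(1+3\|A\|)$. Instance $j$ then satisfies Assumptions 1–3 with

$$h=\frac{b}{M(1+3\|A\|)}.\tag{5}$$

### 4.2 At and above the threshold

**Proof of Theorems 1(c) and 2(c).** Since $0\in J$ and $\ell\ge1$, there is $s_0\in[-1,0]$ with $[s_0,s_0+1]\subset J$. Let $\Sigma$ be a uniform random sign, and take

$$(X^0,V^0)=(\Sigma,0),\quad\gamma_0(s)=s_0s,\qquad (X^1,V^1)=(0,\Sigma),\quad\gamma_1(s)=(s_0+1)s.$$

Both instances are admissible with $M=1$. By Lemma 3, their outputs coincide and their inputs are always at distance $h\|Ae_i\|$. Every estimator has error at least $h\|Ae_i\|/2$ in one of them. $\square$

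### 4.3 Below the threshold

Fix $\kappa\in J$ with $0<|\kappa|\le\min(1/2,L/\|a\|)$. Put $\alpha=1+\kappa$ and $\beta=1-\kappa$. Let $\mu_\alpha$ have density proportional to $\exp(-\alpha\cosh s)$, and define $\mu_\beta$ likewise. Set

$$\psi(s)=\log\frac{\alpha e^s+\beta}{\alpha+\beta e^s}=2\operatorname{artanh}\big(\kappa\tanh(s/2)\big).$$

Then $\psi(0)=0$. The derivative of $\psi$ is $\kappa(1-w^2)/(1-\kappa^2w^2)$ with $w=\tanh(s/2)$, so it lies between $0$ and $\kappa$.

**Lemma 4** (Croydon and Sasada [2020], in logarithmic coordinates). *If $(X,V)\sim\mu_\beta\otimes\mu_\alpha$ and $\Sigma=X+V$, then $(X-\psi(\Sigma),\,V+\psi(\Sigma))\sim\mu_\alpha\otimes\mu_\beta$.*

**Proof.** In the coordinates $(s,v)=(x+v,v)$ the map is the shear $v\mapsto\tilde v=v+\psi(s)$, which preserves area. By the definition of $\psi$,

$$\begin{aligned}2\alpha\cosh v+2\beta\cosh(s-v)&=e^{v}(\alpha+\beta e^{-s})+e^{-v}(\alpha+\beta e^{s})\\&=e^{\tilde v}(\beta+\alpha e^{-s})+e^{-\tilde v}(\beta+\alpha e^{s})\\&=2\beta\cosh\tilde v+2\alpha\cosh(s-\tilde v).\end{aligned}$$

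So the map carries the first density to the second. $\square$

These laws have doubly exponential tails. A sample of size $n$ is therefore unlikely to reveal a truncation at a level of order $\log\log n$.

**Proof of Theorem 1(b).** Let $(X^0,V^0)$ be the pair in Lemma 4 and let $(X^1,V^1)$ be its image. With $\gamma_0=0$ and $\gamma_1=\psi$, the hypothesis of Lemma 3 holds. The $N$ demonstrations of the two instances use $4N(T+1)\le8n$ scalar variables.

Let $M=\log(8\log n)$. Since $\alpha,\beta\ge1/2$, each variable falls outside $[-M,M]$ with probability at most $C\exp(-e^M/4)=Cn^{-2}$. Whenever one does, replace it by an independent draw from its law conditioned on $[-M,M]$. Within each instance the resulting variables are independent, symmetric and bounded by $M$. Both instances are thus admissible, with $h$ as in Equation (5).

The event $\mathcal G$ that no replacement occurs has probability at least $1-C/n$. On $\mathcal G$ the outputs coincide, and so do the estimates if the estimator uses the same random seed in both instances. By Lemma 3 and Cauchy–Schwarz, the two mean squared errors sum to at least

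$$\frac{h^2\|Ae_i\|^2}{2n}\sum\mathbb E\big[\psi(\Sigma_t)^2\mathbb 1_{\mathcal G}\big]\ \ge\ \frac{h^2\|Ae_i\|^2}{2}\Big(\mathbb E\psi(\Sigma)^2-\sqrt{C\,\mathbb E\psi(\Sigma)^4/n}\Big).$$

For large $n$ this is at least $c/M^2$. $\square$

**Proof of Theorem 2(b).** Replace $\cosh s$ by $s^2$ and take $\psi(s)=\kappa s$. Lemma 4 still holds, because for $s=x+v$,

$$\beta x^2+\alpha v^2=\alpha(x-\kappa s)^2+\beta(v+\kappa s)^2.$$

The preceding proof applies with $M=2\sqrt{\log n}$. $\square$

## 5 Stability of the Transition Law

The exchange in Lemma 4 maps one product law to another by moving a contraction of the sum from one variable to the other. For bounded variables, we show that such an exchange must be a translation, and that an approximate exchange must be close to one.

### 5.1 Rigidity of product sets

For a function $\chi:\mathbb R\to\mathbb R$, let

$$\Phi(x,v)=\big(x-\chi(x+v),\ v+\chi(x+v)\big).\tag{6}$$

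Its inverse is the same map with $-\chi$ in place of $\chi$.

**Lemma 5.** *Let $S,R,S',R'\subset\mathbb R$ be finite and nonempty, and let $\chi$ be $\ell$-Lipschitz with $\ell<1$. Suppose that, in the maximum norm, every point of $\Phi(S\times R)$ is within $\tau$ of $S'\times R'$, and every point of $\Phi^{-1}(S'\times R')$ is within $\tau$ of $S\times R$. Then there is a number $c_0$ such that $|\chi-c_0|\le16\tau/(1-\ell)^2$ on $S+R$.*

**Proof.** Let $x_0,v_0,x_0',v_0'$ be the minima of $S,R,S',R'$. Put

$$c_0=v_0'-v_0,\qquad c_1=x_0-x_0',\qquad\sigma=\tau/(1-\ell).$$

*The primed sets are close to translates of the unprimed sets.* Take $x\in S$ and set $\Delta=\chi(x+v_0)-c_0$. The hypothesis at $(x,v_0)$ gives $\Delta\ge-\tau$. It also gives $x'\in S'$ with $|x'-(x-c_0-\Delta)|\le\tau$. The hypothesis at $(x',v_0')$ gives $\chi(x'+v_0')\le c_0+\tau$.

The points $x+v_0$ and $x'+v_0'$ are at distance at most $|\Delta|+\tau$. Hence $\Delta\le\tau+\ell(|\Delta|+\tau)$, and therefore

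$$|\chi(x+v_0)-c_0|\le2\sigma,\qquad\operatorname{dist}(x-c_0,S')\le3\sigma.\tag{7}$$

The hypothesis is unchanged if we negate $\chi$ and swap primed with unprimed sets. It is also unchanged if we negate $\chi$ and swap $(S,S')$ with $(R,R')$. Applying these symmetries to Equation (7) gives, for $x'\in S'$, $v\in R$ and $v'\in R'$,

$$\operatorname{dist}(x'+c_0,S)\le3\sigma,\qquad|\chi(x_0+v)-c_1|\le2\sigma,\qquad\operatorname{dist}(v'-c_1,R)\le3\sigma.$$

Evaluating $\chi$ at $x_0+v_0$ shows $|c_0-c_1|\le4\sigma$. Put $\omega=\chi-c_0$. Combining these bounds with the hypothesis, we get for every $(x,v)\in S\times R$

$$\operatorname{dist}\big(x-\omega(x+v),S\big)\le8\sigma,\qquad\operatorname{dist}\big(v+\omega(x+v),R\big)\le8\sigma.\tag{8}$$

*The function $\omega$ is small.* Let $H=\max_{S+R}|\omega|$, attained at $y^*$. Equation (8) is unchanged if we negate $\omega$ and swap $S$ with $R$, so we may assume $\omega(y^*)=H$. Suppose that $(1-\ell)H>16\sigma$.

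Among the pairs in $S\times R$ with $|x+v-y^*|\le H+8\sigma$, choose one that maximizes $v-x$. Its sum $y=x+v$ satisfies

$$8\sigma<H-\ell(H+8\sigma)\le\omega(y)\le H.$$

If $y\le y^*$, Equation (8) gives $\tilde v\in R$ with $0<\tilde v-v\le H+8\sigma$, and $(x,\tilde v)$ contradicts maximality. If $y>y^*$, it gives $\tilde x\in S$ with $0<x-\tilde x\le H+8\sigma$, and $(\tilde x,v)$ contradicts maximality. Hence $H\le16\sigma/(1-\ell)$. $\square$

### 5.2 From sets to distributions

Two difficulties remain. The second measurement is blurred by the unknown noise $\zeta$, and nearby laws need not have nearby supports. We remove the blur by an exponential tilt. We then find a probability level that separates heavy cells from negligible ones, and use the heavy cells as supports. The second step is the source of the second logarithm.

**Proposition 6.** *There are absolute constants $C,k_0$ with the following property. Let $X,V,\zeta$ be independent, and let $X',V',\zeta'$ be independent, all with values in $[-1,1]$. Put $Y=X+V$ and $Y'=X'+V'$. Let $\phi$ be $\ell$-Lipschitz with $\ell<1$ and $|\phi(0)|\le1$. If $k\ge k_0$ is an integer and*

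$$\mathsf W\big((Y,\,V+\phi(Y)+\zeta),\ (Y',\,V'+\zeta')\big)\le\exp(-e^{13k}),$$

*then $\operatorname{Var}\phi(Y)\le C(1-\ell)^{-4}k^{-2}$.*

**Proof.** See Appendix A. $\square$

The dependence on $k$ is optimal for each $\ell\in(0,1)$. Truncating the variables of Lemma 4 at $M$ and dividing by $M$ gives distance $O(\exp(-e^M/4))$ and variance of order $M^{-2}$.

**Proposition 7.** *Let $\ell<1$. If two transition models satisfy $\mathsf W(Q_\theta,Q_{\theta'})\le\eta\le c$, then*

$$\mathbb E_\theta\|g(Y)-g'(Y)\|^2\le\frac{C}{(\log\log(1/\eta))^2}.$$

*If $g$ and $g'$ are linear, the right side can be replaced by $C/\log(1/\eta)$.*

**Proof.** See Appendix B. $\square$

Appendix C deduces part (a) of both theorems from Proposition 7. No mixing assumption is needed.

### 5.3 Extensions

**Error on a new demonstration.** The lower bounds also hold for the error $\Pi(y_t)-f(y_t)$ of any learned policy on a new demonstration. It suffices to include that demonstration in the coupling of Section 4. Appendix C shows that the mean squared error of Algorithm 1 on a new demonstration is at most $C(\log\log n)^{-2}+CN^{-1/(4d+2)}$ when $\ell<1$.

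**Teachers with a small Lipschitz constant.** Suppose Assumption 2 is replaced by the condition that $f$ is $L_f$-Lipschitz, with $0<L_f\|A^{-1}\|<1/2$. Then $g(y)=y+A^{-1}f(y)$ has slopes within $L_f\|A^{-1}\|$ of $1$, so Theorem 1(a) applies.

For $T=1$ this rate is exact for every invertible $A$, including scalars. In Section 4.3, take $a=e_i$ and $0<|\kappa|\le\min(1/2,L_f/\|A\|)$, add $y$ to both functions $g$, and halve $h$. On $\mathcal G$ the outputs $y_1,y_2$ still coincide. The two teachers are $0$ and $h\psi(e_i^\top y/h)Ae_i$.

**Unbounded noise.** Curi et al. [2018] note that their analysis extends to noise of bounded variance. Consistency does not. Without truncation, the instances of Section 4.3 have exactly the same outputs, although their noise and states have doubly exponential tails and $|\kappa|$ is arbitrarily small.

## 6 Conclusion

For a known invertible non-diagonal system, the assumptions behind AdaL-IE allow at most a doubly logarithmic worst-case gain over one-step inversion. With independent sensors and bounded states, this gain is achievable when the teacher's slope interval has length below one. A polynomial guarantee needs further information about the noise or the teacher, and linearity of the teacher is not enough.

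Our results concern worst-case input and policy error rather than closed-loop cost, and the constants are not optimized. For $T\ge2$, we leave the exact rate open when $A$ is diagonal or $0\notin J$.

## Appendix A: Proof of Proposition 6

In this appendix all constants are absolute and $k$ is sufficiently large. Put

$$r=e^{6k},\qquad\delta=1/k,\qquad\eta=\exp(-e^{13k}),\qquad U=V+\phi(Y).$$

Note that $|U|\le4$.

**Step 1: A tilt that makes the variables nearly constant.** The function

$$\Lambda(\beta)=\log\mathbb Ee^{\beta X}+\log\mathbb Ee^{\beta V}+\log\mathbb Ee^{\beta V'}$$

is a sum of three convex 1-Lipschitz functions. Its second differences $\Lambda((j+1)r)-2\Lambda(jr)+\Lambda((j-1)r)$, for $1\le j\le\lfloor r\rfloor$, have a telescoping sum of at most $6r$. Choose $j$ for which the difference is at most $12$, and put $\beta_0=jr\le r^2$.

Tilt the two models by $e^{\beta_0Y}$ and $e^{\beta_0Y'}$ respectively, and write $\tilde{\mathbb E}$ for the tilted expectations. By independence, each $\xi\in\{X,V,V'\}$ is tilted by $e^{\beta_0\xi}$. Each summand of $\Lambda$ has a nonnegative second difference, so

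$$\tilde{\mathbb E}e^{r(\xi-\tilde{\mathbb E}\xi)}\cdot\tilde{\mathbb E}e^{-r(\xi-\tilde{\mathbb E}\xi)}\le e^{12}.$$

Both factors are at least $1$ by Jensen's inequality, so each is at most $e^{12}$.

Let $G$ and $G'$ have the tilted laws of $U$ and $V'$, and let them be independent of all other variables. Put $m=\tilde{\mathbb E}V+\phi(\tilde{\mathbb E}Y)$ and $m'=\tilde{\mathbb E}V'$. Since $|U-m|\le2|V-\tilde{\mathbb E}V|+|X-\tilde{\mathbb E}X|$, Markov's inequality gives

$$\mathbb P(|G-m|>w)+\mathbb P(|G'-m'|>w)\le Ce^{-rw/3}\qquad(w>0).\tag{9}$$

**Step 2: Removing $\zeta$ and $\zeta'$.** For complex $\beta,s$, let

$$F(\beta,s)=\mathbb Ee^{\beta Y+sU},\qquad F'(\beta,s)=\mathbb Ee^{\beta Y'+sV'},$$

$$\Delta(\beta,s)=F(\beta,s)\,\mathbb Ee^{s\zeta}-F'(\beta,s)\,\mathbb Ee^{s\zeta'}.$$

Suppose $|\beta|\le r^2$ and $|s|\le1/3$. The function $e^{\beta y+sz}$ is $e^{Cr^2}$-Lipschitz on $[-5,5]^2$, so the hypothesis gives $|\Delta(\beta,s)|\le\eta e^{Cr^2}$. We also have $|\mathbb Ee^{s\zeta}|\ge2-e^{1/3}>1/2$, and the identity

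$$\big[F(\beta,s)F'(\beta_0,s)-F'(\beta,s)F(\beta_0,s)\big]\,\mathbb Ee^{s\zeta}=F'(\beta_0,s)\Delta(\beta,s)-F'(\beta,s)\Delta(\beta_0,s).$$

The bracket is therefore at most $\eta e^{Cr^2}$ in modulus. The numbers $F(\beta_0,0)$ and $F'(\beta_0,0)$ are at least $e^{-2r^2}$ and differ by $\Delta(\beta_0,0)$. It follows that

$$\begin{aligned}D(\beta,s)&:=F(\beta,s)\frac{F'(\beta_0,s)}{F'(\beta_0,0)}-F'(\beta,s)\frac{F(\beta_0,s)}{F(\beta_0,0)}\\&=\mathbb Ee^{\beta Y+s(U+G')}-\mathbb Ee^{\beta Y'+s(V'+G)}\end{aligned}$$

satisfies $|D(\beta,s)|\le\eta e^{Cr^2}$ in the same range.

Now fix an imaginary $\beta$ with $|\beta|\le r$. The function $D(\beta,\cdot)$ is entire and bounded by $2e^{5|s|}$. Hadamard's three-circles theorem states that the logarithm of the maximum modulus is convex in the logarithm of the radius. Since $r$ is the geometric mean of $1/3$ and $3r^2$, we obtain

$$|D(\beta,s)|\le\sqrt\eta\,e^{Cr^2}\le e^{-r}\qquad(|s|\le r).$$

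Add an independent $\mathcal N(0,I_2/r)$ vector to each of $(Y,U+G')$ and $(Y',V'+G)$. By Fourier inversion, the resulting densities differ everywhere by at most

$$\frac1{4\pi^2}\Big(e^{-r}\int_{\mathbb R^2}e^{-\|\xi\|^2/(2r)}d\xi+2\int_{\|\xi\|>r}e^{-\|\xi\|^2/(2r)}d\xi\Big)\le re^{-r/2}.$$

Let $\chi=\phi+m'-m$, and define $\Phi$ by Equation (6). Apply the area-preserving map $(y,z)\mapsto(y-z+m,\ z-m)$ to the two smoothed vectors. They become $\Phi(X,V)$ and $(X',V')$, each plus an error.

For the rest of the proof, distances are in the maximum norm. By Equation (9) and the Gaussian tail bound, each error exceeds $\delta$ with probability at most $Ce^{-cr\delta^2}$. Let $K$ be an axis-parallel square of side at most $1$, and let $K^+$ be its closed $2\delta$-neighborhood. With $q=Ce^{-cr\delta^2}$, we conclude that

$$\begin{aligned}\mathbb P\big(\Phi(X,V)\in K\big)&\le\mathbb P\big((X',V')\in K^+\big)+q,\\ \mathbb P\big((X',V')\in K\big)&\le\mathbb P\big(\Phi(X,V)\in K^+\big)+q.\end{aligned}\tag{10}$$

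**Step 3: A gap in the cell probabilities.** Partition $[-1,1]$ into $k$ cells of length $2\delta$. The variables $X,V,X',V'$ have $4k$ cell probabilities in total. One of the $4k+1$ disjoint intervals

$$\big[\exp(-3^{j+1}),\ \exp(-3^j)\big),\qquad k\le j\le5k,$$

contains none of them. Write this interval as $[p^3,p)$.

Call a cell *heavy* for a variable if its probability is at least $p$. Each variable lies outside its heavy cells with probability at most $kp^3$. We have $\exp(-243^k)\le p\le\exp(-3^k)$ and $q=C\exp(-ce^{6k}/k^2)$. Since $e^6>243$,

$$q+2kp^3<p^2.\tag{11}$$

Let $S,R,S',R'$ be the sets of centers of the heavy cells of $X,V,X',V'$. They are nonempty. We check the hypothesis of Lemma 5, using that $\Phi$ and $\Phi^{-1}$ are 3-Lipschitz.

Take $(x,v)\in S\times R$. By independence, $\Phi(X,V)$ is within $3\delta$ of $\Phi(x,v)$ with probability at least $p^2$. By Equations (10) and (11), $(X',V')$ is within $5\delta$ of $\Phi(x,v)$ with probability greater than $2kp^3$. Some such outcome has both coordinates in heavy cells. So $\Phi(x,v)$ is within $6\delta$ of $S'\times R'$.

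Conversely, take $(x',v')\in S'\times R'$. In the same way, $\Phi(X,V)$ is within $3\delta$ of this point with probability greater than $2kp^3$. On that event $(X,V)$ is within $9\delta$ of $\Phi^{-1}(x',v')$. So $\Phi^{-1}(x',v')$ is within $10\delta$ of $S\times R$.

**Step 4: Conclusion.** Lemma 5 with $\tau=10\delta$ gives $|\chi-c_0|\le160\delta/(1-\ell)^2$ on $S+R$. The distance from $Y$ to $S+R$ is always at most $4$. It is at most $2\delta$ except with probability at most $2kp^3\le\delta^2$. Therefore

$$\operatorname{Var}\phi(Y)\le\mathbb E(\chi(Y)-c_0)^2\le C\delta^2/(1-\ell)^4.\qquad\square$$

## Appendix B: Proof of Proposition 7

Fix any coordinate $i$ and put $\phi=g_i'-g_i$. It suffices to bound $\mathbb E\phi(Y)^2$. By Assumption 2, $\phi$ is $2L$-Lipschitz, and it is $\ell$-Lipschitz in its $i$-th argument. The subscript $-i$ denotes the other coordinates. All variables below take values in a fixed bounded set.

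**Lipschitz teachers.** Applying the Lipschitz map $(y,z)\mapsto(y,z_i+g_i'(y))$ to both transition laws gives

$$\mathsf W\big((Y,\,V_i+\phi(Y)+\zeta_i),\ (Y',\,V_i'+\zeta_i')\big)\le C\eta.\tag{12}$$

We localize in $Y_{-i}$. Let $\rho=\eta^{1/(d+2)}$. Products of hat functions on a grid of mesh $\rho$ give a partition of unity $(\lambda_j)$ on $[-2B,2B]^{d-1}$ with at most $C\rho^{-(d-1)}$ members. Each $\lambda_j$ takes values in $[0,1]$, is $C/\rho$-Lipschitz, and is supported within $C\rho$ of a point $w_j$. For $d=1$, use the single function $1$.

Let $\pi_j=\mathbb E\lambda_j(Y_{-i})$ and $\pi_j'=\mathbb E\lambda_j(Y_{-i}')$. The indices with $\pi_j<\rho^d$ contribute at most $C\rho$ to

$$\mathbb E\phi(Y)^2=\sum_j\mathbb E\big[\lambda_j(Y_{-i})\phi(Y)^2\big].$$

Fix $j$ with $\pi_j\ge\rho^d$. Equation (12) gives $|\pi_j-\pi_j'|\le C\eta/\rho=C\rho^{d+1}$, so $\pi'_j\ge\pi_j/2$ for small $\eta$. Reweight the two models by $\lambda_j(Y_{-i})/\pi_j$ and $\lambda_j(Y_{-i}')/\pi_j'$, and write $\mathbb E_j$ for the new expectation.

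The first weight depends only on $(X,V_{-i})$, which is independent of $(V_i,\zeta_i)$. Thus $X_i,V_i,\zeta_i$ remain independent, and $V_i,\zeta_i$ keep their laws. The same holds in the primed model.

If $H:\mathbb R^2\to\mathbb R$ is 1-Lipschitz and vanishes at the origin, then $\lambda_j(y_{-i})H(y_i,z)$ is $C/\rho$-Lipschitz on the bounded range. By Equation (12), the two reweighted expectations of $H$ differ by at most $C\rho^{d+1}/\rho^d=C\rho$.

Let $\phi_j$ be $\phi$ with its other coordinates frozen at $w_j$. Replacing $\phi(Y)$ by $\phi_j(Y_i)$ costs a further $C\rho$. By Kantorovich duality, the reweighted laws satisfy

$$\mathsf W\big((Y_i,\,V_i+\phi_j(Y_i)+\zeta_i),\ (Y_i',\,V_i'+\zeta_i')\big)\le C\rho.$$

Comparing the means of the second coordinates gives $|\mathbb E_j\phi_j(Y_i)|\le C\rho$.

Divide all variables by a constant $B_1$ and replace $\phi_j$ by $\phi_j(B_1\,\cdot)/B_1$. This preserves the Lipschitz constant. For a suitable $B_1$, it ensures the boundedness hypotheses of Proposition 6. For small $\eta$, its distance hypothesis holds with $k=\lfloor\frac1{14}\log\log(1/\eta)\rfloor$. Hence $\mathbb E_j\phi(Y)^2\le C/k^2+C\rho^2$.

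Summing over $j$ with weights $\pi_j$ gives $\mathbb E\phi(Y)^2\le C/k^2+C\rho$, which proves the first claim.

**Linear teachers.** Now $\phi$ is linear. Let $\kappa=\phi(e_i)$, so $|\kappa|\le\ell$. Consider three linear functions of the observation $(y,z)$:

$$P_0=y_i,\qquad P_1=z_i+g_i(y),\qquad P_2=z_i+g_i'(y).$$

Under the two models they take the following forms. The dots stand for linear functions of $(X,V_{-i})$ or $(X',V'_{-i})$.

| | $P_0$ | $P_1$ | $P_2$ |
|---|---|---|---|
| $\theta$ | $V_i+\cdots$ | $V_i+\zeta_i$ | $(1+\kappa)V_i+\zeta_i+\cdots$ |
| $\theta'$ | $V_i'+\cdots$ | $(1-\kappa)V_i'+\zeta_i'+\cdots$ | $V_i'+\zeta_i'$ |

Tilt both laws by $e^{\beta y_i}$, where $|\beta|\le K=c\log(1/\eta)$. For small enough $c$, their moments of order at most three differ by at most $C(1+K)e^{CK}\eta\le C\sqrt\eta$. The tilt keeps $V_i$, $\zeta_i$ and $(X,V_{-i})$ independent, and it does not change the law of $\zeta_i$. The same holds in the primed model.

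Let $v(\beta)$ be the tilted variance of $V_i$. Its derivative $\dot v(\beta)$ is the tilted third central moment. Mixed third central moments add over independent blocks. So the mixed third central moment of $(P_1,P_2,P_2-P_0)$ equals

$$\kappa(1+\kappa)\dot v(\beta)+\mathbb E\zeta_i^3\quad\text{under }\theta,\qquad\mathbb E(\zeta_i')^3\quad\text{under }\theta'.$$

Thus $\kappa(1+\kappa)\dot v$ is within $C\sqrt\eta$ of a constant on $[-K,K]$. Integrate from $0$ to $\beta$ and then average over $\beta\in[-K,K]$. The linear term cancels, leaving

$$|\kappa|(1+\kappa)\,v(0)\le\frac{|\kappa|(1+\kappa)}{2K}\int_{-K}^Kv(\beta)\,d\beta+CK\sqrt\eta.$$

The integral is a difference of two tilted means of $V_i$, so it is at most $2B$. Since $1+\kappa\ge1-\ell$, we get $|\kappa|\,\mathbb EV_i^2\le C/K$. Exchanging the two models gives $|\kappa|\,\mathbb E(V_i')^2\le C/K$.

Finally, the untilted expectation of $P_2\,\phi(y)$ is $\kappa\mathbb EV_i^2+\mathbb E\phi(Y)^2$ under $\theta$, and $\kappa\mathbb E(V_i')^2$ under $\theta'$. These differ by at most $C\eta$. Hence $\mathbb E\phi(Y)^2\le C/K$. $\square$

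## Appendix C: Proof of Theorems 1(a) and 2(a)

Let $\theta^*$ be the random transition model with the true $g$, the true laws of $\nu_t$ and $\zeta_t$, and with $X$ distributed as the empirical law of the $n$ hidden states $x_t$. Write $Q^*=Q_{\theta^*}$.

For one demonstration, let $\mathcal F_t$ be generated by the noise variables with time index less than $t$. Then $x_t$ is $\mathcal F_t$-measurable, and $(\nu_t,\zeta_t)$ is independent of $\mathcal F_t$. By Equation (4), for every Borel set $K$,

$$\hat Q(K)-Q^*(K)=\frac1n\sum\Big(\mathbb 1\{(y_t,z_t)\in K\}-\mathbb P\big((y_t,z_t)\in K\mid\mathcal F_t\big)\Big).$$

The summand at time $t$ is bounded by $1$, is $\mathcal F_{t+2}$-measurable, and has mean zero given $\mathcal F_t$. Summands at least two steps apart, or in different demonstrations, are therefore uncorrelated. The second moment of the average is at most $3/n$.

Partition the bounded range of $(y_t,z_t)$ into $O(s^{-2d})$ cubes of side $s=n^{-1/(4d+2)}$. Moving mass within a cube costs at most $Cs$, and moving it between cubes costs at most $C$. Hence

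$$\mathbb E\,\mathsf W(\hat Q,Q^*)\le Cs+Cs^{-2d}n^{-1/2}\le Cs.$$

With probability at least $1-C\sqrt s$, we thus have $\mathsf W(\hat Q,Q^*)\le\sqrt s$. On this event, Step 2 of Algorithm 1 and the triangle inequality give $\mathsf W(Q_{\hat\theta},Q^*)\le3\sqrt s$.

The function $\|\hat g-g\|^2$ is bounded and Lipschitz on the range of the outputs, with uniform constants. On the same event, Proposition 7 gives

$$\frac1n\sum\|\Pi(y_t)-u_t\|^2\le\|A\|^2\Big(\int\|\hat g(y)-g(y)\|^2\,dQ^*+C\sqrt s\Big)\le\frac{C}{(\log\log n)^2}.$$

In the linear case the last bound is $C/\log n$. The complementary event contributes at most $C\sqrt s$ to the expectation. This proves both statements.

For the first extension in Section 5.3, note that $\hat Q$ is an average of $N$ i.i.d. random measures. The same cube argument gives $\mathbb E\,\mathsf W(\hat Q,\mathbb E\hat Q)\le CN^{-1/(4d+2)}$. The mean squared error on a new demonstration is the integral of $\|\Pi-f\|^2$ against $\mathbb E\hat Q$. In expectation, it therefore exceeds the error above by at most $CN^{-1/(4d+2)}$. $\square$
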